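# Almost Sure Convergence under Byzantine Attacks at Every Level of Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xia, Tao and Li proved that their aggregation rule FABA drives the gradient of a non-convex cost to zero almost surely, provided that the honest gradients differ by a small multiple of the true gradient. Later analyses keep a restriction of this kind. With f Byzantine workers among n, they need the relative dissimilarity B to satisfy at least B² < (n−2f)/f, which is known as the breakdown point. We remove the restriction on B. We propose PABA, Posterior Averaging against Byzantine Attacks, a randomized rule with linear cost per iteration. It converges almost surely for every f < n/2 and every finite B, as long as more than f honest workers notice when the model is not stationary. This condition is automatic below the breakdown point, and "more than f" cannot be replaced by "at least f". A timed variant reaches an ε-stationary point in poly(B)·(1−f/n)^(−B²)·O(ε⁻²) expected iterations, with no other dependence on n or on the dimension. We prove that every algorithm needs exponentially many iterations. The two exponents agree within a factor of 1.45 for large B, and the factor tends to 1 as f/n approaches 1/2.

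**Index Terms**—Byzantine Attacks, Distributed Learning, Non-convex Optimization, Breakdown Point

## 1 Introduction

In distributed training, a parameter server broadcasts a model, collects a gradient from each of n workers, and aggregates the gradients into an update. Up to f = αn workers may be Byzantine and upload whatever they like. A defense should keep the training convergent without knowing who they are.

Blanchard et al. proved almost sure convergence for Krum when the honest gradients are concentrated [2]. Xia, Tao and Li did so for FABA, which repeatedly deletes the upload farthest from the mean [1, Theorem 2]. Their proof needs the honest gradients to lie within C times the gradient norm of their mean, with C < 1−2α. A better error bound for FABA at small α appears in [3].

When all honest workers sample from one distribution, momentum averages their differences away [4]. Systematic differences are harder. They are usually measured by a constant B such that the variance of the honest gradients is at most B² times the squared gradient norm. Karimireddy et al. obtained convergence for α = O(1/B²) [5]. Allouah et al. obtained it for κB² < 1 [7], where the robustness coefficient κ of any aggregation rule is at least f/(n−2f) [6]. They also showed that dissimilarity bounds alone give no guarantee once α ≥ 1/(2+B²), that is, once B² ≥ (n−2f)/f. Recent analyses retain such smallness conditions [8], [9].

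Gupta and Vaidya identified redundancy among the honest workers as the condition for exact fault tolerance in convex problems [10]. Their general algorithm receives whole cost functions and searches over subsets of workers. The gradient methods in this line of work need strong convexity and a Byzantine fraction of the order of the inverse condition number [10], [11].

These gradient methods share a limitation. They try to make each update reliable, and this is impossible when honest workers disagree strongly. We ask instead that a whole run succeed with a probability that does not decay with its length, and we restart failed runs. Our contributions are:

- We prove almost sure convergence for every honest majority and every B, under a redundancy condition (Theorem 2). The hypotheses cover the setting of [1, Theorem 2] and the whole range below the breakdown point. The server does not need to know B.
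- We prove that a single run of polynomial length visits an ε-stationary point with probability at least (1−α)^(B²+2)/5 (Theorem 3). In comparison, guessing the honest set succeeds with probability $1/\binom nf$.
- We prove that an exponential cost in αB² is necessary, even when every honest worker notices every non-stationary model (Theorem 4).

The weight update in PABA is Eldan's stochastic localization [12], in the Bayesian form described by El Alaoui and Montanari [13]. Repeating a randomized fit until it passes a test is the idea of RANSAC [14]. Producing several candidates from untrusted data is the idea of list-decodable learning [15]. The new step is an inequality that couples the localization weights to the descent of a non-convex cost.

## 2 Problem Definition and Analysis

In this section, we describe the model and the obstacle at the breakdown point.

### 2.1 Problem Definition

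Let $J:\mathbb R^d\to[0,\infty)$ be the cost, and let $1\le f<n/2$ and $\alpha=f/n$. The honest workers form a fixed unknown set $H$ of size $m\ge n-f$. In iteration $t$, the parameter server (PS) broadcasts $w_t$, and worker $i$ uploads $x_{t,i}\in\mathbb R^d$. The PS computes an aggregate $A_t$. Unless it restarts from the initial model $w_1$, it sets

$$w_{t+1}=w_t-\gamma_tA_t, \tag{1}$$

where the learning rates $\gamma_t>0$ are deterministic.

Let $\mathcal F_t$ contain everything before the uploads of iteration $t$, including all earlier random draws of the PS. Write $E_t=E[\,\cdot\mid\mathcal F_t]$. The attackers know $\mathcal F_t$ and the current honest uploads. The PS makes its new random draws after the uploads arrive. We write

$$\nabla_t=\nabla J(w_t),\qquad g_t=\frac1m\sum_{i\in H}x_{t,i},\qquad v_t=\frac1m\sum_{i\in H}\|x_{t,i}-g_t\|^2,$$

$$D_t=\frac1m\sum_{i\in H}\|x_{t,i}-\nabla_t\|^2=v_t+\|g_t-\nabla_t\|^2 .$$

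Only the honest average $g_t$ will be assumed unbiased. Individual honest workers may be biased and mutually dependent.

**Definition 1 (Redundancy).** The honest uploads are *redundant* if for every $\varepsilon>0$ there is $c>0$ with the following property. Whenever $t\ge1/c$, $\|w_t\|\le1/\varepsilon$ and $\|\nabla_t\|\ge\varepsilon$,

$$P\big(\text{more than } f \text{ honest uploads have norm at least } c\mid\mathcal F_t\big)\ge c .$$

Suppose that the honest workers upload exact, continuous gradients of local costs. By compactness, Definition 1 then holds if more than $f$ of these gradients are nonzero at each non-stationary point of $J$. It is a first-order form of one half of the $2f$-redundancy of [10].

### 2.2 Byzantine Cases

If only $f$ honest workers object to a model, the PS cannot tell them from attackers. The next statement uses the standard indistinguishability argument [7], [10]. We include it to show that the count in Definition 1 is exact.

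**Theorem 1.** *There are two quadratic problems with $g_t=\nabla_t$ and $D_t=\frac{n-2f}{f}\|\nabla_t\|^2$, in which $f$ honest uploads always have norm at least $\|\nabla_t\|$, such that no algorithm achieves $\nabla_t\to0$ almost surely on both.*

*Proof.* Let $d=1$ and $m=n-f$. One group of $f$ workers uploads $\frac mf(w-1)$, another group of $f$ uploads $\frac mf(w+1)$, and the rest upload 0. If the second group is Byzantine, the cost is $(w-1)^2/2$. If the first is, the cost is $(w+1)^2/2$. In both cases $D_t=(m/f-1)\|\nabla_t\|^2$. The iterates have the same law in the two problems, and they cannot converge to both $1$ and $-1$. □

This example lies exactly at the breakdown point. The next section shows that the obstacle is its lack of redundancy, and not the size of its dissimilarity.

## 3 PABA Algorithm Details

In this section, we present PABA and its convergence theorem.

### 3.1 Overview

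The PS keeps a probability vector $q$ over the workers. It samples a worker from $q$, observes that worker's upload through Gaussian noise, and averages all uploads under the resulting posterior. When the weighted workers disagree, the weights fluctuate. We will show that they fluctuate toward the honest set with a probability that depends on $B$ but not on the length of the run.

---
**Algorithm 1** Posterior Averaging Step

**Input:** uploads $x_1,\dots,x_n$; a positive probability vector $q$; a scale $\eta>0$.

**Output:** an aggregate $A$ and new weights $q'$.

1. Draw independently $I\sim q$, $U$ uniform on $[0,1]$, and standard Gaussian vectors $\xi,\xi'\in\mathbb R^d$.
2. Set $z=U\eta x_I+\sqrt U\,\xi$ and $z'=z+(1-U)\eta x_I+\sqrt{1-U}\,\xi'$.
3. Let $\pi(s,y)$ be the probability vector with $\pi_i(s,y)\propto q_i\exp\big(\eta\langle x_i,y\rangle-s\eta^2\|x_i\|^2/2\big)$.
4. Return $A=\sum_i\pi_i(U,z)x_i$ and $q'=\pi(1,z')$.
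---

A *trial* starts from $w_1$ with uniform weights and repeats Algorithm 1 and the update (1). PABA abandons a trial when too many workers keep uploading large gradients or when the model moves too much. Let $r_t$ be the $(f+1)$-th largest of the $n$ upload norms.

---
**Algorithm 2** PABA (PS Side)

**Input:** the initial model $w_1$; the learning rates $\gamma_t$; the bound $f$.

**Output:** the models $w_t$.

For trials $k=1,2,\dots$, with the iteration counter $t$ never reset:

1. Set $p=2+\max\{j:2^j\text{ divides }k\}$. Set the model to $w_1$, the weights to uniform, and $R=0$.
2. Collect the uploads. Run Algorithm 1 with $\eta^2=\gamma_t/(p-1)$ to obtain $A_t$ and the new weights.
3. Apply (1), add $\gamma_t(r_t^2+\|A_t\|^2)$ to $R$, and advance $t$.
4. If $R>k$ or the new model has norm greater than $k$, start the next trial. Otherwise go to Step 2.
---

Each iteration takes $O(nd)$ operations. Step 1 makes every integer $p\ge2$ occur infinitely often, which is why $B$ need not be known.

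### 3.2 Convergence Guarantee

We measure the quality of the weights by

$$\Pi(q)=m\prod_{i\in H}q_i^{1/m}.$$

The inequality of arithmetic and geometric means gives $\Pi(q)\le1$. Uniform weights give $\Pi=m/n\ge1-\alpha$. The first lemma shows that aggregation error is compensated by growth in a moment of $\Pi$, however large the Byzantine uploads are.

**Lemma 1.** *Fix any input of Algorithm 1. Let $g$ and $v$ be the mean and the variance of the honest uploads. For every $p>1$,*

$$E\left[\Big(\frac{\Pi(q')}{\Pi(q)}\Big)^p\exp\Big(-\frac{p(p-1)\eta^2}{2}\|A-g\|^2\Big)\right]\ge\exp\Big(-\frac{p\eta^2v}{2}\Big). \tag{2}$$

*Proof.* Let $Z_s=s\eta x_I+W_s$ for $0\le s\le1$, where $W$ is a standard Brownian motion independent of $I$ and $U$. Then $(U,z,z')$ has the law of $(U,Z_U,Z_1)$. Put

$$M_s=\sum_iq_i\exp\big(\eta\langle x_i,Z_s\rangle-s\eta^2\|x_i\|^2/2\big),\qquad a_s=\eta\sum_i\pi_i(s,Z_s)x_i,\qquad b=\eta g .$$

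Thus $\eta A=a_U$. By the Cameron–Martin formula, the law of $Z$ has density $M_1$ with respect to Wiener measure $P_0$. Under $P_0$, Itô's formula gives $dM_s=M_s\langle a_s,dZ_s\rangle$, so

$$M_1=\exp\Big(\int_0^1\langle a_s,dZ_s\rangle-\frac12\int_0^1\|a_s\|^2ds\Big). \tag{3}$$

Since $\frac1m\sum_{i\in H}\|x_i\|^2=\|g\|^2+v$, we also have

$$\frac{\Pi(q')}{\Pi(q)}=M_1^{-1}\exp\Big(\langle b,Z_1\rangle-\frac{\|b\|^2}{2}-\frac{\eta^2v}{2}\Big).$$

This ratio does not depend on $U$. Apply Jensen's inequality to the average over $U$, and then change measure. The left side of (2) is at least

$$e^{-p\eta^2v/2}\,E_{P_0}\Big[M_1^{1-p}\exp\Big(p\langle b,Z_1\rangle-\frac p2\|b\|^2-\frac{p(p-1)}2\int_0^1\|a_s-b\|^2ds\Big)\Big].$$

Let $h_s=pb+(1-p)a_s$. Then

$$\|h_s\|^2=p\|b\|^2+(1-p)\|a_s\|^2+p(p-1)\|a_s-b\|^2 .$$

By (3), the expression in square brackets equals

$$\exp\Big(\int_0^1\langle h_s,dZ_s\rangle-\frac12\int_0^1\|h_s\|^2ds\Big).$$

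The process $h$ is adapted, and it is bounded because $\|a_s\|\le\eta\max_i\|x_i\|$. Hence this stochastic exponential has $P_0$-expectation 1. □

Next we combine Lemma 1 with the descent of the cost. For a level $\ell\in(J(w_1),\infty]$, let $J_\ell=\min(J,\ell)$. We use the smoothness condition

$$J_\ell(w')\le J(w)+\langle\nabla J(w),w'-w\rangle+\frac L2\|w'-w\|^2\quad\text{for all } w' \text{ and all } w \text{ with } J(w)<\ell. \tag{4}$$

**Lemma 2.** *Assume (4). Let $p\ge2$, $\beta>0$ and $\delta=\frac1{4(p-1)}$, and let $\nu_t\ge0$ be deterministic. Run one trial with $\eta_t^2=\frac{\beta\gamma_t}{p(p-1)}$. Let $\tau$ be a bounded stopping time of $(\mathcal F_t)$ such that, whenever $t<\tau$,*

$$J(w_t)<\ell,\qquad L\gamma_t\le\delta,\qquad E_tg_t=\nabla_t,\qquad E_tD_t\le(p-2)\|\nabla_t\|^2+\nu_t .$$

*Then*

$$E\exp\Big(-\beta J_\ell(w_\tau)-\beta\delta\sum_{t<\tau}\gamma_t\big(2\|\nabla_t\|^2+\tfrac12\|A_t\|^2-2\nu_t\big)\Big)\ge(1-\alpha)^pe^{-\beta J(w_1)}. \tag{5}$$

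*Proof.* Let $q_t$ be the weights at the start of iteration $t$. Let $V_t$ be $\Pi(q_t)^p$ times the exponential in (5), evaluated at time $t$ instead of $\tau$. We show that $V_{t\wedge\tau}$ is a submartingale.

Work on $\{t<\tau\}$, drop the index $t$, and put $\zeta=g-\nabla$. We have

$$-\langle\nabla,A\rangle=-\langle\nabla,\zeta\rangle+\tfrac12\|A-g\|^2-\tfrac12\|\nabla\|^2-\tfrac12\|A-\zeta\|^2 .$$

Since $2\delta\le\frac12$, we also have $\delta\|A\|^2\le\frac12\|A-\zeta\|^2+2\delta\|\zeta\|^2$. Together with (4) and $L\gamma\le\delta$, these give

$$\begin{aligned}J_\ell(w_{t+1})-J_\ell(w_t)+\frac{\gamma\delta}2\|A\|^2&\le\gamma\big(-\langle\nabla,A\rangle+\delta\|A\|^2\big)\\&\le\gamma\Big(\tfrac12\|A-g\|^2-\tfrac12\|\nabla\|^2-\langle\nabla,\zeta\rangle+2\delta\|\zeta\|^2\Big).\end{aligned}$$

Using $\frac12-2\delta=2\delta(p-2)$, we obtain

$$\frac{V_{t+1}}{V_t}\ge\Big(\frac{\Pi(q_{t+1})}{\Pi(q_t)}\Big)^pe^{-\beta\gamma\|A-g\|^2/2}\exp\Big(\beta\gamma\langle\nabla,\zeta\rangle+2\beta\gamma\delta\big[(p-2)\|\nabla\|^2+\nu-\|\zeta\|^2\big]\Big).$$

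The choice of $\eta$ gives $p(p-1)\eta^2/2=\beta\gamma/2$ and $p\eta^2/2=2\beta\gamma\delta$. Condition on $\mathcal F_t$ and the uploads, and apply Lemma 1. As $D=v+\|\zeta\|^2$, it follows that

$$E_t\frac{V_{t+1}}{V_t}\ge E_t\exp\Big(\beta\gamma\langle\nabla,\zeta\rangle+2\beta\gamma\delta\big[(p-2)\|\nabla\|^2+\nu-D\big]\Big)\ge1 .$$

The last step is Jensen's inequality, since the exponent has nonnegative conditional mean.

Each $V_t$ is bounded, so $EV_\tau\ge V_1\ge(1-\alpha)^pe^{-\beta J(w_1)}$. Finally, $\Pi(q_\tau)\le1$ gives (5). □

The right side of (5) does not depend on $\tau$. The accumulated squared gradient therefore stays bounded forever with positive probability. This leads to the main theorem.

**Theorem 2.** *Let $f<n/2$. Assume that*

*(i) $J$ is nonnegative, has bounded sublevel sets, and has a locally Lipschitz gradient;*

*(ii) $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$;*

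*(iii) $E_tg_t=\nabla_t$;*

*(iv) $E_tD_t\le B^2\|\nabla_t\|^2+\nu_t$, where $B$ is any finite constant and the $\nu_t\ge0$ are deterministic with $\sum_t\gamma_t\nu_t<\infty$;*

*(v) the honest uploads are redundant.*

*Then, against any attack, almost surely PABA restarts finitely often and $\nabla J(w_t)\to0$.*

The proof first shows that some trial never ends, and then that such a trial converges. It is given in the Appendix.

### 3.3 Remarks

First, Theorem 2 covers the setting of [1, Theorem 2]. The angle condition there makes $J$ grow at least linearly along rays outside a ball, so (i) holds. Conditions (ii) and (iii) are immediate. In the form in which its proof uses it, the concentration hypothesis of [1] is $\|x_{t,i}-g_t\|\le C\|\nabla_t\|$ for honest $i$, with $C<1-2\alpha$. For independent unbiased honest gradients,

$$E_tD_t=\frac m{m-1}E_tv_t\le2C^2\|\nabla_t\|^2,$$

and the final bound also holds if $g_t=\nabla_t$. This is (iv). By Cantelli's inequality, $\|g_t\|\ge\frac{1+C}2\|\nabla_t\|$ with conditional probability bounded below. On that event every honest upload has norm at least $\frac{1-C}2\|\nabla_t\|$, which gives (v).

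Second, (v) is automatic below the breakdown point. Take $\nu_t=0$, and let $\rho_t$ be the $(f+1)$-th largest honest norm. Cauchy–Schwarz on the $f$ largest honest uploads gives

$$\|g_t\|\le\rho_t+\sqrt{\frac fm}\Big(\frac1m\sum_{i\in H}\|x_{t,i}\|^2\Big)^{1/2}.$$

Hence $E_t\rho_t\ge\big(1-\sqrt{f(1+B^2)/m}\big)\|\nabla_t\|$, while $E_t\rho_t^2\le m(1+B^2)\|\nabla_t\|^2$. If $B^2<(n-2f)/f$, the Paley–Zygmund inequality yields (v). From the breakdown point on, Theorem 1 shows that (v) cannot be dropped.

Third, the new range contains natural problems. Suppose that the honest workers upload gradients of convex $L'$-smooth costs whose average is $\mu$-strongly convex. Suppose also that every set of at least $n-2f$ of them has the same minimizer, as in [10]. Then every honest gradient vanishes at that minimizer, so (iv) holds with $B=L'/\mu$. At any other point fewer than $n-2f$ honest gradients vanish, so (v) holds. Theorem 2 thus applies for every condition number and every $f<n/2$.

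Finally, the term $\nu_t$ allows additive sampling noise with growing mini-batches. Unlike FABA, PABA uses randomness and restarts, and it needs the Byzantine identities to stay fixed.

## 4 Timed PABA Algorithm Details

In this section, we bound the number of iterations when the problem constants are known.

### 4.1 Overview

Timed PABA uses the same aggregation step, with a constant learning rate and trials of a fixed length.

---
**Algorithm 3** Timed PABA (PS Side)

**Input:** $w_1$, $\alpha$, $B$, a smoothness constant $L$, a positive bound $\Delta\ge J(w_1)$, and a target $\varepsilon$.

**Output:** the models $w_t$.

1. Set $p=B^2+2$, $\gamma=\frac1{4(p-1)L}$, $\eta^2=\frac{\gamma}{p(p-1)\Delta}$ and
$$T=\Big\lceil8(1+B^2)^2\Big(2+p\ln\frac1{1-\alpha}\Big)\frac{L\Delta}{\varepsilon^2}\Big\rceil .$$
2. Run successive trials of $T$ iterations each.
---

### 4.2 Convergence Guarantee

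**Theorem 3.** *Let $J\ge0$ have an $L$-Lipschitz gradient. Assume that $E_tg_t=\nabla_t$ and $E_tD_t\le B^2\|\nabla_t\|^2$ whenever $\|\nabla_t\|>\varepsilon$. Conditionally on the past, each trial of Algorithm 3 broadcasts a model with $\|\nabla J\|\le\varepsilon$ with probability at least $\frac15(1-\alpha)^{B^2+2}$. The expected number of iterations until the first such model is at most*

$$5T(1-\alpha)^{-B^2-2}=O\Big((1+B^2)^3\,(1-\alpha)^{-B^2}\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big). \tag{6}$$

*Proof.* Number the iterations of the trial from 1. Let $\tau$ be the first $t\le T$ with $\|\nabla_t\|\le\varepsilon$, and let $\tau=T+1$ if there is none. Apply Lemma 2 with $\ell=\infty$, $\beta=1/\Delta$ and $\nu_t=0$.

The exponential in (5) is always at most 1. On $\{\tau=T+1\}$ it is at most

$$\exp\Big(-\frac{2\delta\gamma T\varepsilon^2}{\Delta}\Big)=\exp\Big(-\frac{T\varepsilon^2}{8(p-1)^2L\Delta}\Big)\le e^{-2}(1-\alpha)^p .$$

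Therefore $P(\tau\le T)\ge(e^{-1}-e^{-2})(1-\alpha)^p\ge\frac15(1-\alpha)^p$. The number of trials needed is dominated by a geometric random variable, which gives (6). □

Redundancy lets the PS recognize a good model when it reaches one.

**Corollary 1.** *Let $J$ be as in Theorem 3, and let $j\ge1$ and $c>0$. Suppose that in every iteration $g_t=\nabla_t$, $D_t\le B^2\|\nabla_t\|^2$, and at least $f+j$ honest uploads have norm at least $c\|\nabla_t\|$. Run Algorithm 3 with target*

$$\varepsilon'=c\varepsilon\sqrt{\frac{j}{n(1+B^2)}},$$

*and output $w_t$ as soon as the $(f+j)$-th largest upload norm is at most $c\varepsilon$. The output always satisfies $\|\nabla J\|\le\varepsilon$. The expected number of iterations is at most (6) with $\varepsilon'$ in place of $\varepsilon$.*

*Proof.* The tested norm is at least $c\|\nabla_t\|$, so the output is correct. Among the $f+j$ largest uploads at least $j$ are honest, and $\sum_{i\in H}\|x_{t,i}\|^2\le n(1+B^2)\|\nabla_t\|^2$. The tested norm is thus at most $\sqrt{n(1+B^2)/j}\,\|\nabla_t\|$. The test passes whenever $\|\nabla_t\|\le\varepsilon'$. □

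### 4.3 Remarks

First, the probability bound in Theorem 3 uses neither redundancy nor an honest majority. These are needed only to select among the visited models.

Second, $(1-\alpha)^{B^2+2}$ is about the probability that a random committee of $B^2+2$ workers is entirely honest. Training on such a committee would not suffice, because a stationary point of its cost need not be stationary for $J$. Posterior averaging achieves this probability while still using all the workers.

Finally, under the more general bound $E_tD_t\le B^2\|\nabla_t\|^2+G^2$, Theorem 3 applies with $B^2+G^2/\varepsilon^2$ in place of $B^2$. The iterates then visit points below the error floor of [5], [7], although the PS cannot in general identify them.

## 5 Complexity Lower Bound

In this section, we show that the exponential factor in (6) is necessary, even when every honest worker notices every non-stationary model.

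### 5.1 Hard Instances

**Theorem 4.** *Let $m=n-f>f$. Let $K$ be a positive integer such that $2K$ divides $m$ and $N=\lfloor Kf/m\rfloor\ge1$. There are $2^N$ problems on $\mathbb R^{N+1}$, each with a fixed attack, with these properties:*

- *$J$ satisfies condition (i) of Theorem 2, its gradient is 1-Lipschitz, and $J(w_1)=N/2$.*
- *The honest workers upload exact, Lipschitz gradients of fixed local costs whose average is $J$.*
- *$D_t\le B^2\|\nabla_t\|^2$ with $B^2=K+63$.*
- *Every honest upload has norm at least $\|\nabla_t\|/\sqrt{N+1}$.*

*For every randomized algorithm and every $T$, on one of these problems the first $T$ broadcast models include one with $\|\nabla J\|<1$ with probability at most $T2^{-N}$.*

*Proof.* Index the coordinates by $0,\dots,N$, with basis vectors $\mathbf e_j$, and let $w_1=0$. The problems are indexed by $s\in\{0\}\times\{\pm1\}^N$. Write $u=w-s$ and $\varrho=\min(\|u\|,1)$. Let $\phi$ be the Huber function, defined by $\phi(0)=0$ and $\phi'(a)=\max(-1,\min(a,1))$. Set

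$$J(w)=\sum_{j=0}^N\phi(u_j),\qquad\text{so that}\qquad\varrho\le\|\nabla J(w)\|\le\sqrt{N+1}\,\varrho. \tag{7}$$

The first property follows.

Let $\psi(u)=u_0h(\|u\|)$, where $h(r)=2r-r^2$ for $r\le1$ and $h(r)=1$ for $r\ge1$. Then $\nabla\psi(0)=0$, and for $u\ne0$,

$$\nabla\psi(u)=h(\|u\|)\,\mathbf e_0+u_0h'(\|u\|)\frac u{\|u\|}.$$

This map is continuous. Its derivative is bounded away from the origin and the unit sphere by an absolute constant, so it is Lipschitz. Moreover,

$$\partial_0\psi\ge\varrho,\qquad\|\nabla\psi\|\le4\varrho,\qquad\nabla\psi=\mathbf e_0\ \text{ if }\|u\|\ge1. \tag{8}$$

Partition the workers independently of $s$. There are $2N$ groups $G_j^{\pm}$, $1\le j\le N$, each of size $m/K$. There is a common group of size $m-Nm/K$, and there are $f-Nm/K$ idle workers. In the common group and in each $G_j^\pm$, give half of the workers the sign $\sigma_i=1$ and half the sign $\sigma_i=-1$.

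In problem $s$, the honest workers are the common group and the groups $G_j^{s_j}$. A common worker has cost $\phi(u_0)+2\sigma_i\psi(u)$. A worker in $G_j^{s_j}$ has this cost plus $K\phi(u_j)$. The signs cancel within each group, so the average cost is $J$. The mean squared norm of the honest gradients is

$$K\sum_{j\ge1}\phi'(u_j)^2+\phi'(u_0)^2+4\|\nabla\psi\|^2\le(K+64)\|\nabla J\|^2,$$

by (7) and (8). Subtracting $\|\nabla J\|^2$ gives $B^2=K+63$. Coordinate 0 of each honest gradient has absolute value at least $2\varrho-\varrho=\varrho$. With (7), this proves the last property.

Define *reference uploads*, independent of $s$, as follows. Idle workers upload 0. A common worker uploads $(\phi'(w^{(0)})+2\sigma_i)\mathbf e_0$, where $w^{(j)}$ denotes coordinate $j$ of $w$. A worker in $G_j^\pm$ uploads this vector plus $K\phi'(w^{(j)}\mp1)\mathbf e_j$. The Byzantine workers always send their reference uploads. By (8), the honest workers also do so outside the open unit ball around $s$. By (7), $\|\nabla J\|\ge1$ outside that ball.

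Fix the random draws of the algorithm and run it against the reference uploads. The $2^N$ open unit balls are disjoint, so its first $T$ models meet at most $T$ of them. For every other $s$, the run on problem $s$ coincides with the reference run and misses the ball around $s$. Averaging over the draws and over a uniform $s$ completes the proof. □

### 5.2 Comparison with the Upper Bound

Put $x=f/(n-f)$. On these instances with $\varepsilon=1/2$, any algorithm needs at least $2^{x(B^2-63)-2}$ iterations to succeed with probability $1/2$. Theorem 3 needs $\mathrm{poly}(B)(1+x)^{B^2}$ iterations. As $B\to\infty$, the ratio of the exponents tends to

$$\frac{\ln(1+x)}{x\ln2}\in\Big[1,\frac1{\ln2}\Big].$$

This ratio tends to 1 as $\alpha\to1/2$. For $n=2f+1$ we have $N=K-1$, and both bounds equal $2^{B^2}$ up to polynomial factors.

For smaller $\alpha$ we do not determine the exact constant in the exponent. The factor $L\Delta/\varepsilon^2$ is needed in high dimension even without attacks [16], but we do not prove that the product of the two factors is needed. We have not optimized the polynomial in $B$, and well below the breakdown point the bounds of [7] have no such factor.

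## 6 Conclusion

Almost sure convergence under Byzantine attacks does not require the honest gradients to be close to one another. Any finite relative dissimilarity suffices, as long as more than $f$ honest workers notice a non-stationary model. Under this condition, the cost of passing the breakdown point is a running time exponential in $\alpha B^2$. Posterior averaging attains this cost with linear work per iteration, and no algorithm can avoid it.

## Appendix: Proof of Theorem 2

*Proof.* Fix an integer $p\ge B^2+2$, and put

$$\delta=\frac1{4(p-1)},\qquad \ell=J(w_1)+1,\qquad b=\frac{2\ell}\delta .$$

The set $\mathcal K=\{J\le\ell\}$ is compact. Let $M=\max_{\mathcal K}\|\nabla J\|$. Condition (4) holds for some $L$. For $\|w'-w\|\le1$ this follows from local Lipschitz continuity of $\nabla J$. For $\|w'-w\|>1$ it holds once $L\ge2(\ell+M)$.

One of the $f+1$ largest uploads is honest. By (iii) and (iv),

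$$E_tr_t^2\le E_t\sum_{i\in H}\|x_{t,i}\|^2\le m\big((1+B^2)\|\nabla_t\|^2+\nu_t\big). \tag{9}$$

**(Finitely many restarts).** Trial $k$, if it is reached, starts at an iteration $t_0\ge k$. Consider an index $k$ that uses our value of $p$ and is so large that:

- $k\ge2b$, and $\mathcal K$ lies in the ball of radius $k$ around the origin;
- $L\gamma_t\le\delta$ and $\gamma_tM^2\le1$ for all $t\ge k$;
- $\sum_{t\ge k}\gamma_t\nu_t\le\ln(9/8)$.

Condition on the history up to the start of this trial. Define

$$S_t=\sum_{t_0\le s<t}\gamma_s\big(\|\nabla_s\|^2+\|A_s\|^2\big),\qquad Y_t=\sum_{t_0\le s<t}\gamma_sr_s^2 .$$

Let $\tau$ be the first $t>t_0$ at which $J(w_t)\ge\ell$, or $S_t>b$, or $Y_t>k/2$. Here the model and the weights are taken before any reset. While none of these events has occurred, $\|w_t\|\le k$ and $R\le S_t+Y_t\le k$. So there is no restart before $\tau$, and the trial never ends if $\tau=\infty$.

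Fix $T>t_0$ and let $\tau'=\min(\tau,T)$. The scale in Algorithm 2 is that of Lemma 2 with $\beta=p$. Since $2p\delta\le1$ and $1-\alpha>1/2$, that lemma gives

$$E\exp\Big(pJ(w_1)-pJ_\ell(w_{\tau'})-\frac{p\delta}2S_{\tau'}\Big)\ge\frac89\,2^{-p}.$$

The integrand is always at most $e^{pJ(w_1)}$. If $J(w_{\tau'})\ge\ell$ or $S_{\tau'}>b$, it is at most $e^{-p}\le\frac59\,2^{-p}$. In every other case $\tau>T$ or $Y_{\tau'}>k/2$. Therefore

$$P(\tau>T)+P(Y_{\tau'}>k/2)\ge\frac13\,2^{-p}e^{-pJ(w_1)}=:2c_0. \tag{10}$$

The definition of $\tau$ and the bound $\gamma_tM^2\le1$ give $\sum_{t_0\le t<\tau'}\gamma_t\|\nabla_t\|^2\le b+1$. By (9) and Markov's inequality,

$$P(Y_{\tau'}>k/2)\le\frac{2m}k\big((1+B^2)(b+1)+1\big).$$

This is at most $c_0$ for large $k$. Letting $T\to\infty$ in (10) gives $P(\tau=\infty)\ge c_0$.

Thus infinitely many indices $k$ have the property that trial $k$, if reached, never ends with conditional probability at least $c_0$. Almost surely there is a last trial.

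**(Convergence).** The last trial never triggers Step 4 of Algorithm 2. Hence, almost surely,

$$\sup_t\|w_t\|<\infty,\qquad\sum_t\gamma_tr_t^2<\infty,\qquad\sum_t\gamma_t\|A_t\|^2<\infty. \tag{11}$$

Fix $\varepsilon=1/j$ for a positive integer $j$, and take $c$ from Definition 1. Let $\chi_t=\min(\gamma_t,1)\mathbf 1\{r_t\ge c\}$. By (11), $\sum_t\chi_t<\infty$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process

$$\exp\sum_{s<t}\Big(\frac12E_s\chi_s-\chi_s\Big)$$

is a nonnegative supermartingale, so it is almost surely bounded. It follows that $\sum_tE_t\chi_t<\infty$ almost surely.

If more than $f$ honest uploads have norm at least $c$, then $r_t\ge c$. So (v) implies that, almost surely, for every $j\ge\sup_t\|w_t\|$,

$$\sum_t\gamma_t\mathbf 1\{\|\nabla_t\|\ge1/j\}<\infty. \tag{12}$$

Fix such a $j$. For each $t$, let $t'\ge t$ be the first index with $\|\nabla_{t'}\|<1/j$. It exists by (12) and (ii). For $t$ in the last trial, Cauchy–Schwarz gives

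$$\|w_{t'}-w_t\|^2\le\Big(\sum_{s\ge t}\gamma_s\mathbf 1\{\|\nabla_s\|\ge1/j\}\Big)\Big(\sum_{s\ge t}\gamma_s\|A_s\|^2\Big).$$

The right side tends to 0 by (11) and (12). The gradient is uniformly continuous on bounded sets, so $\limsup_t\|\nabla_t\|\le1/j$. Letting $j\to\infty$ completes the proof. □
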